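# WHICH PROBLEMS OVER THE COMMON FIXED POINTS OF DEMICONTRACTIVE MAPPINGS CAN BE SOLVED BY ITERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine which problems posed over a common fixed point set in a separable Hilbert space can be solved by a convergent method. A method is any adaptive rule that evaluates the mappings within positive tolerances of its own choice. On a bounded domain, a problem is solvable if and only if a solution can be chosen for each closed convex set, continuously along decreasing sequences of sets. We also give a criterion for unbounded domains, and one for exact evaluations on bounded domains. In each case, a problem solvable for proximal mappings is solvable for all pairs of fixed-point closed demicontractive mappings, with a limit depending only on the common fixed point set. As an application, on domains of dimension at least three, we characterize the continuous convex functions with bounded sublevel sets that can be minimized with strong convergence. We also show that in infinite dimension no method always converges, even weakly, to the Chebyshev center of the fixed point set.

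**Keywords:** Fixed point selection, Convex minimization problem, Demicontractive mapping, Solvability, Outer approximation.

## 1. Introduction

Throughout, $H$ is a separable real Hilbert space, $K\subset H$ is nonempty, closed and convex, and $\mathcal C$ is the family of nonempty closed convex subsets of $K$. A mapping $T:K\to K$ with a fixed point is *$\lambda$-demicontractive*, $0\le\lambda<1$, when $\|Tx-p\|^2\le\|x-p\|^2+\lambda\|x-Tx\|^2$ for all $x\in K$ and $p\in Fix(T)$. Equivalently,

$$\langle x-Tx,x-p\rangle\ge\frac{1-\lambda}{2}\|x-Tx\|^2. \tag{1.1}$$

The case $\lambda=0$ gives the quasi-nonexpansive mappings. The *proximal mapping* of a continuous convex function $\phi:H\to\mathbb R$ is

$$J_\phi x=\operatorname*{argmin}_{y\in K}\Big\{\phi(y)+\frac12\|y-x\|^2\Big\},\qquad x\in K.$$

Its fixed points are the minimizers of $\phi$ on $K$ (see [2]). Among mappings with a fixed point,

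proximal $\subset$ firmly nonexpansive $\subset$ nonexpansive $\subset$ quasi-nonexpansive $\subset$ demicontractive.

We call $T$ *fixed-point closed* if $x_n\to x$ and $x_n-Tx_n\to0$ imply $Tx=x$. This holds if $T$ is continuous, and also if $I-T$ is demiclosed at the origin. A pair $T_1,T_2:K\to K$ is *admissible* if both mappings are demicontractive and fixed-point closed, and $\Gamma:=Fix(T_1)\cap Fix(T_2)\ne\emptyset$. It is a *proximal pair* if moreover $T_1=T_2=J_\phi$.

Much of iterative fixed point theory is concerned with reaching a prescribed element of $\Gamma$. Halpern's iteration [8] reaches the fixed point nearest to an anchor. Yamada's hybrid steepest descent method [15] treats the problem

$$\text{minimize } g(x)\ \text{ subject to } x\in\Gamma \tag{1.2}$$

for strongly convex $g$ and nonexpansive mappings. For merely convex $g$ in finite dimension, Ogura and Yamada [12] gave conditions under which the distance from the iterates to the solution set tends to zero. Iiduka [9] obtained weak convergence for strictly convex $g$ under additional conditions. Sow [13] took $T_1$ to be $\lambda$-demicontractive and $T_2$ quasi-nonexpansive, with $I-T_1$ and $I-T_2$ demiclosed at the origin, and studied the iteration

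$$\begin{cases}z_n=\theta_nx_n+(1-\theta_n)T_1x_n,\\ y_n=\beta_nz_n+(1-\beta_n)T_2z_n,\\ x_{n+1}=P_K(y_n-\eta\alpha_n\nabla g(y_n)).\end{cases}\tag{1.3}$$

Here $\eta>0$, $\alpha_n,\beta_n\in(0,1)$, $\theta_n\in(\lambda,1)$, and

$$\alpha_n\to0,\quad\sum\alpha_n=\infty,\quad\liminf(1-\theta_n)(\theta_n-\lambda)>0,\quad\liminf\beta_n(1-\beta_n)>0.\tag{1.4}$$

He proved strong convergence for small $\eta$ when $g$ is strongly convex with Lipschitz gradient.

Each of these theorems gives sufficient conditions for one method and one class of mappings. They lead to two questions. Which problems over $\Gamma$ can be solved by any method at all? Does the answer change along the chain of classes above?

**Definition 1.1.** A *problem* $S$ assigns to each $C\in\mathcal C$ a nonempty subset $S(C)$ of a metric space $(Y,d)$. A *selection* is a map $s$ with $s(C)\in S(C)$. It is *continuous from above* if $s(C_n)\to s(C)$ whenever $C_n\downarrow C$ in $\mathcal C$, that is, $C_{n+1}\subset C_n$ and $\bigcap C_n=C$.

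**Definition 1.2.** At step $n=0,1,\dots$, a *method* produces an output $v_n\in Y$ and a query $q_n\in K$, as arbitrary functions of the answers received so far.

- An *exact* method receives the answers $T_1q_n$ and $T_2q_n$.
- An *inexact* method also chooses a tolerance $\delta_n>0$, and receives points of $K$ within $\delta_n$ of these values.

The method *solves* $S$ for the pair if, for all allowed answers, $v_n$ converges to a point of $S(\Gamma)$.

We impose no restriction on memory, continuity or computability, and the limit may depend on the mappings and on the errors. An iteration whose convergence survives summable evaluation errors is an inexact method. Every inexact method can be run as an exact one.

Our main result, Theorem 3.1, contains the following statement.

*If $K$ is bounded, an inexact method solving $S$ exists if and only if $S$ has a selection that is continuous from above. The criterion is the same for proximal pairs as for all admissible pairs.*

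**Example 1.1.** Let $K=[0,1]^2$. The triangles with vertices $(0,0)$, $(1,0)$, $(0,1/n)$ decrease to a segment with centroid $(1/2,0)$, but their centroids tend to $(1/3,0)$. Hence no inexact method always finds the centroid of $\Gamma$. The area of $\Gamma$ is continuous from above, so it can be found.

**Example 1.2.** Let $K=[0,1]$, and ask whether $\Gamma$ is a singleton. Since $[0,1/n]\downarrow\{0\}$, no inexact method solves this problem. An exact method does: it tests the rationals and answers "yes" until it has seen two fixed points. Exact methods therefore need a separate criterion, given in Theorem 3.2.

Sufficiency in the statement above rests on outer approximation, as in Combettes [5] and the shrinking projection method [14]. Bauschke, Chen and Wang [1] used outer approximation to replace demiclosedness by fixed-point closedness. Our main contribution is necessity, for arbitrary methods and for problems with many solutions.

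The closest earlier work is that of Neumann [11]. He showed, in computable analysis, how to pass between nonexpansive mappings and outer descriptions of convex sets, and classified the problem of finding a fixed point. Lemma 3.1 adapts to metric limits the locking sequences of L. and M. Blum [3] and their use by Fulk [7]. For single-valued maps, related links between limits and Baire classes are developed in [4].

## 2. Preliminaries

Let $E$ be the Hilbert space of affine functions $\ell(x)=\langle a,x\rangle+b$ on $H$, with $\|\ell\|^2=\|a\|^2+b^2$. Fix a countable dense set $E_0\subset E$. Put $N(x)=\sqrt{1+\|x\|^2}$, so that $|\ell(x)|\le\|\ell\|N(x)$. For $C\in\mathcal C$, let
$$C^\circ=\{\ell\in E:\ell\le0\text{ on }C\}.$$
We begin with a standard form of Farkas' lemma.

**Lemma 2.1.** *If $\Lambda\subset E$ and $C=\{x\in K:\ell(x)\le0\ \forall\ell\in\Lambda\}$ is nonempty, then $C^\circ$ is the closed convex cone generated by $\Lambda\cup K^\circ$.*

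*Proof.* The cone is contained in $C^\circ$. Suppose that $m\in C^\circ$ lies outside it. There is $(x,t)\in H\times\mathbb R$ such that $(a,b)\mapsto\langle a,x\rangle+bt$ is nonpositive on the cone and positive at $m$. Since $-1\in K^\circ$, we have $t\ge0$. Adding a small positive multiple of $(c,1)$, with $c\in C$, we may assume $t>0$. Then $x/t\in C$ and $m(x/t)>0$, a contradiction. □

Let $\tau$ be the topology on $\mathcal C$ generated by the sets
$$[V]=\{C:C^\circ\cap V\ne\emptyset\},$$
where $V$ runs over the open balls of $E$ with center in $E_0$ and rational radius. It has a countable base. If $C\subset C'$, every neighborhood of $C'$ contains $C$. For $D\subset K$, let $\tau_D$ be generated by $\tau$ and the sets $\{C:x\in C\}$, $x\in D$.

**Lemma 2.2.**

*(a) If $C_n\downarrow C$, then $C_n\to C$ in $\tau$.*

*(b) If $C_n\to C$ in $\tau$, $x_n\in C_n$ and $x_n\rightharpoonup x$, then $x\in C$.*

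*(c) If $K$ is bounded, $\tau$ is generated by the sets $\{C:\max_Cm<0\}$, $m\in E_0$.*

*Proof.* (a) By Lemma 2.1, the increasing union of the cones $C_n^\circ$ is dense in $C^\circ$.

(b) Each $\ell\in C^\circ$ is a norm limit of functions $\ell_n\in C_n^\circ$. Thus $\ell(x)=\lim\ell_n(x_n)\le0$.

(c) Suppose $\max_Cm=-t<0$. Take a ball $V\ni m+t$ whose members differ from $m+t$ by at most $t/2$ on $K$. Then $C\in[V]$, and $m\le-t/2$ on every member of $[V]$. Conversely, let $\ell\in C^\circ\cap V$. For small $t>0$, any $m\in E_0$ close enough to $\ell-t$ lies in $V$ and is negative on $C$. Every set on which $m$ is negative belongs to $[V]$. □

**Definition 2.1.** A map $s$ from a topological space to $Y$ is *of the first class* if, for every $\varepsilon>0$, each point $C$ can be given a neighborhood $\mathcal U(C)$ so that
$$C'\in\mathcal U(C)\ \text{ and }\ C\in\mathcal U(C')\quad\Longrightarrow\quad d(s(C),s(C'))\le\varepsilon.$$

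For maps between complete separable metric spaces, this is the description of Baire class one due to Lee, Tang and Zhao [10].

**Remark 2.1.** Suppose that $s$ is of the first class, $C_n\to C$, and every neighborhood of each $C_n$ contains $C$. Then $s(C_n)\to s(C)$, directly from the definition.

**Lemma 2.3.** *Let $T_1,T_2$ be admissible and let $\{u_j\}$ be dense in $K$. Put $c_{ij}(x)=\langle u_j-T_iu_j,x-u_j\rangle$. Then $\Gamma=\{x\in K:c_{ij}(x)\le0\ \forall i,j\}$.*

*Proof.* By (1.1), points of $\Gamma$ satisfy the inequalities. Let $q\in K$ satisfy them. Take $p\in\Gamma$ and $w=(1-t)q+tp$, with $0<t<1$. If $T_i$ is $\lambda$-demicontractive, then
$$\langle u_j-T_iu_j,u_j-w\rangle\ge t\,\frac{1-\lambda}2\|u_j-T_iu_j\|^2.$$
Hence $\|u_j-T_iu_j\|\le2\|u_j-w\|/(t(1-\lambda))$. Letting $u_j$ approach $w$, fixed-point closedness gives $T_iw=w$. Letting $t\to0$ gives $T_iq=q$ in the same way. □

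Next we turn inequalities into a proximal mapping. Write $\bar\ell=\ell/\max\{1,\|\ell\|\}$; the map $\ell\mapsto\bar\ell$ is nonexpansive. For a sequence $\boldsymbol\ell=(\ell_k)_{k\ge1}$ in $E$, put
$$\phi_{\boldsymbol\ell}=\sup_k2^{-k}\max\{\bar\ell_k,0\}^2,\qquad J_{\boldsymbol\ell}=J_{\phi_{\boldsymbol\ell}},\qquad Z(\boldsymbol\ell)=\{x\in K:\ell_k(x)\le0\ \forall k\}.$$
The function $\phi_{\boldsymbol\ell}$ is convex and lies between $0$ and $N^2/2$, so it is continuous. If $Z(\boldsymbol\ell)\ne\emptyset$, then $Fix(J_{\boldsymbol\ell})=Z(\boldsymbol\ell)$. Finite sequences are completed by zeros, and $\boldsymbol\ell|n=(\ell_1,\dots,\ell_n)$.

**Lemma 2.4.** *Let $x\in K$.*

*(a) If $\|\ell_k-\ell_k'\|\le2^{-n}$ for $k\le n$, then $\|J_{\boldsymbol\ell}x-J_{\boldsymbol\ell'}x\|^2\le2^{3-n}N(x)^2$.*

*(b) If $y=J_{\boldsymbol\ell|n}x$ satisfies*
$$\phi_{\boldsymbol\ell|n}(y)>2^{-n}N(y)^2,\tag{2.1}$$
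*then $J_{\boldsymbol\ell}x=y$. If $x\notin Z(\boldsymbol\ell)$, then (2.1) holds for all large $n$.*

*Proof.* (a) Denote the two functions by $\phi,\phi'$ and the two images of $x$ by $w,w'$. Comparing the suprema term by term gives $|\phi-\phi'|\le2^{-n}N^2$. Since $\|w-x\|^2\le2\phi(x)\le N(x)^2$, we have $N(w)\le2N(x)$, and likewise for $w'$. Adding the strong convexity inequalities at the two minimizers gives
$$\|w-w'\|^2\le(\phi-\phi')(w')+(\phi'-\phi)(w)\le2^{3-n}N(x)^2.$$

(b) We have $\phi\ge\phi_{\boldsymbol\ell|n}$, with equality at $y$ when (2.1) holds. This proves the first claim.

Let $w=J_{\boldsymbol\ell}x$ and suppose $\phi(w)=0$. Then $\phi(z)\le\frac12\|z-w\|^2$ for all $z$. Comparing $w$ with $(x+w)/2$ in the definition of $J_\phi$ yields $\frac12\|x-w\|^2\le\frac14\|x-w\|^2$, so $x=w\in Z(\boldsymbol\ell)$. Therefore $\phi(w)>0$ when $x\notin Z(\boldsymbol\ell)$. By the estimates in (a), the left side of (2.1) then tends to $\phi(w)$, while the right side tends to zero. □

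**Lemma 2.5.** *Let $Y$ be complete and separable. There is a map $\pi$ from finite sequences of Borel probability measures on $Y$ into $Y$ such that, whenever $\mu_n\to\mu$ weakly, $\pi(\mu_1,\dots,\mu_n)$ converges to a point of $\operatorname{supp}\mu$.*

*Proof.* Enumerate the pairs $(B,j)$, where $j\ge1$ is an integer and $B$ is a closed ball of radius $2^{-k}$, $k\ge1$, centered in a fixed countable dense set. Call a pair *alive at time $n$* if $\mu_i(B)\ge1/j$ for $j\le i\le n$. Put $B_0^n=Y$. Let $B_k^n$ be the ball of the first pair that is alive at time $n$, has radius $2^{-k}$, and meets $B_{k-1}^n$. Such a pair exists, since all pairs with $j>n$ are alive. The centers converge as $k\to\infty$, and we let $\pi(\mu_1,\dots,\mu_n)$ be their limit. It lies within $3\cdot2^{-k}$ of the center of $B_k^n$.

We claim that, for each $k$, $B_k^n$ is eventually a fixed ball $B_k$ with $\mu(B_k)>0$. Assume this for $k-1$. Some ball of radius $2^{-k}$ in our list contains a point of $B_{k-1}\cap\operatorname{supp}\mu$ in its interior. By the portmanteau theorem, it belongs to a pair that is always alive. Dead pairs stay dead, so the choice stabilizes at a pair $(B_k,j)$ that is always alive. As $B_k$ is closed, $\mu(B_k)\ge1/j$.

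Consequently $\pi(\mu_1,\dots,\mu_n)$ tends to the limit of the centers of the $B_k$, which lies in $\operatorname{supp}\mu$. □

## 3. Main Results

We first remove the dependence of a limit on the order in which information arrives.

Let the topology of a space $\mathcal F$ be generated by a countable indexed family of sets covering $\mathcal F$. We call the indices *facts*. A fact is *true of* $C$ if its set contains $C$, and a sequence of facts is true of $C$ if each term is. A *text* for $C$ is an infinite sequence listing exactly the facts true of $C$, repetitions being allowed. A *reader* is a map $L$ from finite sequences of facts to $Y$. Its limit on a text means the limit of its values on the initial segments.

**Lemma 3.1.** *(a) If, for every $C\in\mathcal F$, a reader converges on every text for $C$ to a point of $S(C)$, then $S$ has a selection of the first class on $\mathcal F$.*

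*(b) If $s:\mathcal F\to Y$ is of the first class, then some reader converges to $s(C)$ on every text for every $C\in\mathcal F$.*

*Proof.* Enumerate the facts as $f_1,f_2,\dots$, and fix an enumeration of all finite sequences of facts.

(a) Say that a finite sequence $\sigma$ *$k$-locks* $C$ if it is true of $C$ and $d(L(\rho),L(\sigma))\le2^{-k}$ for every extension $\rho$ of $\sigma$ that is true of $C$.

Every finite sequence true of $C$ has a proper extension that $k$-locks $C$. Otherwise, we could alternately append a true fact and pass to a true extension that moves $L$ by more than $2^{-k}$. Appending every true fact at some stage would give a text on which $L$ is not Cauchy.

Let $\sigma_0(C)$ be empty. Let $\sigma_k^-(C)$ be $\sigma_{k-1}(C)$, followed by $f_k$ if $f_k$ is true of $C$. Let $\sigma_k(C)$ be the first proper extension of $\sigma_k^-(C)$ that $k$-locks $C$. These sequences build a text for $C$. The limit $s(C)$ of $L$ on this text belongs to $S(C)$, and
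$$d\big(s(C),L(\sigma_k(C))\big)\le2^{-k}.\tag{3.1}$$

Fix $k$. For each $j\le k$, consider the proper extensions $\sigma$ of $\sigma_j^-(C)$ that are true of $C$ and precede $\sigma_j(C)$ in the enumeration. None of them $j$-locks $C$. For each, choose a *witness*: an extension $\rho$, true of $C$, with $d(L(\rho),L(\sigma))>2^{-j}$. Let $\mathcal U(C)$ consist of the points of which $\sigma_k(C)$ and these finitely many witnesses are true. It is a neighborhood of $C$.

Suppose $C'\in\mathcal U(C)$ and $C\in\mathcal U(C')$. We prove by induction that $\sigma_j(C)=\sigma_j(C')$ for $j\le k$. If $f_j$ is true of one of the two points, it occurs in that point's $\sigma_k$, and so it is true of the other. With the induction hypothesis, this gives $\sigma_j^-(C)=\sigma_j^-(C')$.

Suppose that $\sigma=\sigma_j(C')$ precedes $\sigma_j(C)$. Since $C\in\mathcal U(C')$, the sequence $\sigma$ is true of $C$, so a witness was chosen for it. Since $C'\in\mathcal U(C)$, that witness is true of $C'$. This contradicts the fact that $\sigma$ $j$-locks $C'$. The opposite order is excluded by symmetry, and the induction is complete. By (3.1), $d(s(C),s(C'))\le2^{1-k}$.

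(b) Fix $k\ge0$ and take neighborhoods for $\varepsilon=2^{-k}$. After shrinking them, $\mathcal U(C)$ is the set of points of which a finite sequence $\gamma(C)$ is true. For each sequence $\gamma$ so obtained, fix $C_\gamma$ with $\gamma(C_\gamma)=\gamma$. Call $\gamma$ *eligible for* $\sigma$ if

1. all terms of $\gamma$ occur in $\sigma$, and
2. $\sigma$ is true of some $C'$ with $\gamma(C')=\gamma$.

Let $L_k(\sigma)=s(C_\gamma)$ for the first eligible $\gamma$, with an arbitrary value if there is none.

Along a text for $C$, condition 1 persists once it holds, and condition 2 never returns once it fails. Also, $\gamma(C)$ is eventually eligible. Hence the first eligible sequence stabilizes at some $\gamma$. For a long initial segment, the point $C'$ in condition 2 satisfies $C'\in\mathcal U(C)$ and $C\in\mathcal U(C')$. Moreover $\mathcal U(C')=\mathcal U(C_\gamma)$. Thus the final value of $L_k$ is within $2^{1-k}$ of $s(C)$.

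Now put $L(\sigma)=L_k(\sigma)$, where $k$ is the largest integer not exceeding the length $|\sigma|$ such that $d(L_j(\sigma),L_{j+1}(\sigma))\le2^{2-j}$ for all $j<k$. For any fixed $i$, all long initial segments have $k\ge i$ and $d(L(\sigma),s(C))\le2^{3-i}+2^{1-i}$. □

**Remark 3.1.** A method yields a reader as follows. Suppose that each finite sequence $\sigma$ supplies answers to some queries. Run the method with these answers, and stop at the first unanswered query, or at step $|\sigma|$ at the latest. Let $L(\sigma)$ be the output at that step. If, along a text, answers never change and each query of the run is eventually answered, then $L$ has the same limit as that run.

For bounded $K$ and a selection $s$, we use the following inexact method.

**Algorithm 3.1. Step 0.** *Choose a dense sequence $\{u_n\}$ in $K$ in which each term recurs infinitely often, and tolerances $0<\delta_n\to0$. Put $C_0=K$ and $n=0$.*

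**Step 1.** *Output $v_n=s(C_n)$. Obtain $w_{i,n}$ with $\|w_{i,n}-T_iu_n\|\le\delta_n$, and put*
$$C_{n+1}=\{x\in C_n:\langle u_n-w_{i,n},x-u_n\rangle\le\delta_n\operatorname{diam}K,\ i=1,2\}.$$
*Increase $n$ by one and repeat Step 1.*

**Theorem 3.1.** *For every problem $S$, the following are equivalent.*

*(i) Some inexact method solves $S$ for all proximal pairs.*

*(ii) Some inexact method solves $S$ for all admissible pairs, with a limit depending only on $\Gamma$.*

*(iii) $S$ has a selection of the first class for $\tau$.*

*If $K$ is bounded, they are also equivalent to:*

*(iv) $S$ has a selection $s$ that is continuous from above.*

*In that case, Algorithm 3.1 converges to $s(\Gamma)$ for every admissible pair.*

*Proof.* Clearly (ii) implies (i).

(i)⇒(iii). Take as facts the balls $V$ that define $\tau$. Let $V_1,V_2,\dots$ be a text for $C$. Put $V_{k,0}=V_k$. For $j\ge1$, let $V_{k,j}$ be the first term of the text with radius at most $2^{-j}$ and closure contained in $V_{k,j-1}$. It exists because $V_{k,j-1}$ meets $C^\circ$.

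As $j\to\infty$, the centers $m_{k,j}$ of these balls converge to some $\ell_k\in V_k\cap C^\circ$, and $\|m_{k,j}-\ell_k\|\le2^{-j}$ for $j\ge1$. The sequence $\boldsymbol\ell=(\ell_k)$ is dense in $C^\circ$. Hence $Fix(J_{\boldsymbol\ell})=C$.

Given a query $x$ with tolerance $\delta$, let $n\ge1$ be least with $2^{3-n}N(x)^2\le\delta^2$. Answer
$$J_{(m_{1,n},\dots,m_{n,n})}x\tag{3.2}$$
as soon as the initial segment determines the balls $V_{k,j}$ for $k,j\le n$. This eventually happens, and the answer never changes. By Lemma 2.4(a), it is an allowed answer for the pair $T_1=T_2=J_{\boldsymbol\ell}$. The reader of Remark 3.1 therefore converges to a point of $S(C)$. Lemma 3.1(a) gives (iii).

(iii)⇒(ii). Query each point of a dense sequence infinitely often, with tolerances tending to zero. This approximates each function $c_{ij}$ of Lemma 2.3 in $E$, with known error bounds tending to zero.

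By Lemmas 2.1 and 2.3, a ball $V$ meets $\Gamma^\circ$ exactly when it contains a finite sum $\kappa+\sum t_{ij}c_{ij}$, with $\kappa\in K^\circ$ and $t_{ij}\ge0$. Since $V$ is open, the error bounds eventually certify any such membership. At each step, append to a list the first certified ball not yet listed. If there is none, append a fixed ball containing $0$. The resulting list is a text for $\Gamma$. Applying the reader of Lemma 3.1(b) gives outputs converging to $s(\Gamma)$.

(iii)⇒(iv). This follows from Lemma 2.2(a) and Remark 2.1.

(iv)⇒(ii), for bounded $K$. In Algorithm 3.1, inequality (1.1) gives $\Gamma\subset C_n$. A point $x\in\bigcap C_n$ satisfies
$$\langle u_n-T_iu_n,x-u_n\rangle\le2\delta_n\operatorname{diam}K$$
for all $i,n$. Each query recurs infinitely often, so the left side is nonpositive. By Lemma 2.3, $x\in\Gamma$. Thus $C_n\downarrow\Gamma$ and $v_n\to s(\Gamma)$. □

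We turn to exact evaluations. On a bounded domain, their only additional power is to test countably many points, fixed in advance, for membership in $\Gamma$.

**Theorem 3.2.** *If an exact method solves $S$ for all proximal pairs, then one solves it for all admissible pairs. If $K$ is bounded, such methods exist if and only if $S$ has a selection of the first class for $\tau_D$, for some countable $D\subset K$. In that case the limit can be made to depend only on $\Gamma$.*

*Proof.* Given an admissible pair, let $\boldsymbol\ell$ list the functions $c_{ij}$, so that $Fix(J_{\boldsymbol\ell})=\Gamma$. Each value $J_{\boldsymbol\ell}x$ can be obtained from finitely many values of $T_1,T_2$. Indeed, if $T_1x=T_2x=x$, it equals $x$. Otherwise, compute $\ell_1,\ell_2,\dots$ until (2.1) holds. We can therefore run the given method on $J_{\boldsymbol\ell}$, repeating its last output while an answer is being computed. This proves the first assertion.

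Let $K$ be bounded, and suppose that an exact method solves $S$ for all proximal pairs. We use two kinds of facts. A function $m\in E_0$ is true of $C$ if $\max_Cm<0$. A point $x\in K$ is true of $C$ if $x\in C$. To a sequence of facts, associate the sequence $\boldsymbol\ell$ obtained by replacing each point by the zero function.

A finite sequence $\sigma$ answers the query $x$ by $x$ if this point occurs in $\sigma$. Otherwise it answers $J_{\boldsymbol\ell|n}x$, for the least $n\le|\sigma|$ satisfying (2.1), if there is one.

Only countably many point facts are needed. Put $D_0=\emptyset$. Obtain $D_{r+1}$ by adding to $D_r$ all queries in the stopped runs of Remark 3.1 for finite sequences from $E_0\cup D_r$. Then $D=\bigcup D_r$ is countable, and runs for sequences from $E_0\cup D$ query only points of $D$.

By Lemma 2.2(c), the facts $E_0\cup D$ generate $\tau_D$. For a text for $C$, strict separation and the density of $E_0$ give $Z(\boldsymbol\ell)=C$. Every answer supplied equals $J_{\boldsymbol\ell}x$. A query in $C$ eventually appears in the text, and a query outside $C$ is eventually answered by Lemma 2.4(b). Remark 3.1 and Lemma 3.1(a) now give the required selection.

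Conversely, let $s$ be a selection of the first class for $\tau_D$. List the true balls as in Theorem 3.1, and interleave the points of $D$ found to be fixed by both mappings. Lemma 3.1(b) gives convergence to $s(\Gamma)$. □

A *randomized method* is a family of methods indexed by a probability space. We require its queries, tolerances and outputs to be random variables whenever the answers are a Borel function of the query and tolerance. It solves $S$ for a proximal pair if, for every such function giving allowed answers, its outputs converge almost surely to a point of $S(\Gamma)$. Every deterministic method is a special case.

**Theorem 3.3.** *Let $Y$ be complete and separable, and let all sets $S(C)$ be closed.*

*(a) If a randomized inexact method solves $S$ for all proximal pairs, then (i)–(iii) of Theorem 3.1 hold.*

*(b) Let $\mathcal B\subset\mathcal C$ consist of bounded sets. Suppose that a randomized exact method solves $S$ for all proximal pairs with $\Gamma\in\mathcal B$. Then, for each $C\in\mathcal B$, there are $v\in S(C)$ and a Borel probability measure $\nu$ on $K$ such that $\operatorname{dist}(v,S(C_n))\to0$ whenever $C_n\in\mathcal B$ and*
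$$C_n\supset C,\qquad\nu(C_n\setminus C)=0,\qquad\max_{C_n}\ell\to\max_C\ell\quad\forall\ell\in E.\tag{3.3}$$

*Proof.* (a) The answers (3.2), and the sets of queries answered by a given $\sigma$, are Borel. Hence the value $L(\sigma)$ in Remark 3.1 is a random variable. Denote its law by $\mu_\sigma$. Along a text for $C$, these variables converge almost surely to a point of $S(C)$. Their laws therefore converge weakly to a measure whose support lies in the closed set $S(C)$. Apply the map $\pi$ of Lemma 2.5 to the laws attached to the initial segments of $\sigma$. This gives a deterministic reader to which Lemma 3.1(a) applies.

(b) Fix $C$, and use only the facts $m\in E_0$ from the proof of Theorem 3.2. Let $\sigma$ answer every query $x\in C$ by $x$, and other queries through (2.1) as before. Let $q_\sigma$ be the random query at which the run is stopped. Choose $\nu$ as a mixture, with positive weights, of the countably many laws of the $q_\sigma$. Put
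$$\mathcal F=\{C'\in\mathcal B:C'\supset C,\ \nu(C'\setminus C)=0\},$$
with the topology generated by these facts.

Let $\boldsymbol\ell$ be a text for $C'\in\mathcal F$. Since $C'$ is bounded, $Z(\boldsymbol\ell)=C'$, and all supplied answers are values of $J_{\boldsymbol\ell}$. A query can remain unanswered forever only if it lies in $C'\setminus C$. It would then equal $q_\sigma$ for a long initial segment $\sigma$, so this event has probability zero.

As in (a), we obtain a selection $s$ of the first class on $\mathcal F$. Put $v=s(C)$. Under (3.3), $C_n\to C$ in $\mathcal F$, and every fact true of $C_n$ is true of $C$. By Remark 2.1, $s(C_n)\to v$. □

We now apply these results to Problem (1.2). For strong convergence we take $Y=K$ with the norm metric. For weak convergence we assume that $K$ is bounded and use the norm
$$\|x\|_w^2=\sum_i2^{-i}\langle x,e_i\rangle^2,$$
where $\{e_i\}$ is an orthonormal basis. It induces the weak topology on $K$, for which $K$ is compact.

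**Theorem 3.4.** *Suppose that $K$ is not contained in a plane. Let $g:H\to\mathbb R$ be continuous and convex, with bounded sublevel sets in $K$. Put $M=\operatorname{argmin}_Kg$ and $S(C)=\operatorname{argmin}_Cg$. For strong convergence, the following are equivalent.*

*(i) Some randomized exact method solves $S$ for all proximal pairs.*

*(ii) Some deterministic inexact method solves $S$ for all admissible pairs.*

*(iii) The function $g$ has both of the following properties:*

- *(A) it is not constant on any nondegenerate segment in $K\setminus M$;*
- *(B) if $x_n\in K$, $x_n\rightharpoonup x\notin M$ and $g(x_n)\to g(x)$, then $x_n\to x$.*

*For bounded $K$ and weak convergence, the same equivalence holds with (A) alone in (iii).*

Conditions (A) and (B) are the analogues of rotundity and the Kadec–Klee property of a norm; compare [6].

*Proof.* Clearly (ii) implies (i).

(i)⇒(A). Suppose that $g$ equals $h>\min_Kg$ on a nondegenerate segment in $K$. Take $C=[a,b]$, $a\ne b$, in its relative interior. Let $v,\nu$ be given by Theorem 3.3(b).

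By convexity, $g\ge h$ on the line through $a,b$. Take $z_0\in M$ and a point $z_1\in K$ outside the plane through $a,b,z_0$. All $z\in[z_0,z_1]$ near $z_0$ satisfy $g(z)<h$, and the sets $\operatorname{conv}\{a,b,z\}\setminus C$ are pairwise disjoint. Fix such a $z$ for which this set is $\nu$-null.

Put $a_t=a+t(z-a)$ and $C_t=\operatorname{conv}\{a,b,a_t\}$. These sets satisfy (3.3) as $t\downarrow0$. Choose $\xi\in\partial g(a)$ attaining the directional derivative:
$$\langle\xi,z-a\rangle=g'(a;z-a)=-\kappa<0.$$
Since $a$ is interior to a segment on which $g$ is constant, $\xi\perp b-a$. A point of $C_t$ with barycentric weight $\theta$ on $a_t$ thus has value at least $h-\theta t\kappa$. On the other hand, $g(a_t)=h-t\kappa+o(t)$. Hence $\theta\to1$ for the minimizers on $C_t$, and they tend to $a$ in norm. Therefore $v=a$. Exchanging $a$ and $b$ gives $v=b$, a contradiction. This argument covers both kinds of convergence.

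(i)⇒(B), for strong convergence. Suppose that $x_n\rightharpoonup x\notin M$, $g(x_n)\to g(x)$ and $\|x_n-x\|\ge c>0$. Apply Theorem 3.3(b) to $C=\{x\}$; necessarily $v=x$. Take $z\in M$ and $\xi\in\partial g(x)$, and put
$$\kappa=g(x)-g(z)>0,\qquad\kappa'=\langle\xi,x-z\rangle\ge\kappa.$$

For large $n$, the points $x,x_n,z$ are not collinear, since weak convergence on a line is strong. The half-open segments $(x,(1-t)x_n+tz]$, $0<t<1$, are then pairwise disjoint, so all but countably many are $\nu$-null. Choose $t_n\to0$ giving null segments, slowly enough that
$$|g(x_n)-g(x)|+|\langle\xi,x_n-x\rangle|=o(t_n).$$
With $w_n=(1-t_n)x_n+t_nz$, the sets $C_n=[x,w_n]$ satisfy (3.3). Moreover,
$$g(w_n)\le g(x)-t_n(\kappa+o(1)),\qquad g(x+\theta(w_n-x))\ge g(x)-\theta t_n(\kappa'+o(1)).$$
Every minimizer on $C_n$ therefore has $\theta\ge\kappa/\kappa'+o(1)$. Thus $\liminf\operatorname{dist}(x,S(C_n))\ge c\kappa/\kappa'>0$, a contradiction.

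(iii)⇒(ii). Let $s(C)$ be the point of least norm in $S(C)$. Write $x\preceq p$ if $g(x)<g(p)$, or if $g(x)=g(p)$ and $\|x\|\le\|p\|$.

Suppose that $C_n\to C$ in $\tau$, $x_n\in C_n$ and $x_n\preceq p=s(C)$. The sequence $\{x_n\}$ is bounded. By Lemma 2.2(b) and weak lower semicontinuity, its weak cluster points lie in $S(C)$. There are two cases.

**Case 1.** If $p\notin M$, then $S(C)=\{p\}$ by (A). Hence $x_n\rightharpoonup p$ and $g(x_n)\to g(p)$. Under (B), $x_n\to p$.

**Case 2.** If $p\in M$, then $\|x_n\|\le\|p\|$. Every weak cluster point equals $p$, and the norm bound gives $x_n\to p$.

Since $\tau$ has a countable base, for each $\varepsilon>0$ there is thus a neighborhood $\mathcal U(C)$ such that $x\in C'\in\mathcal U(C)$ and $x\preceq s(C)$ imply $d(x,s(C))\le\varepsilon$. Any two points $s(C),s(C')$ are comparable under $\preceq$. Hence $s$ is of the first class, and Theorem 3.1 applies. □

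When the fixed point constraint is active, iteration (1.3) already handles every objective with Lipschitz gradient that meets this criterion.

**Theorem 3.5.** *Let $g$ be as in Theorem 3.4, satisfy (A) and (B), and have an $L$-Lipschitz gradient. Let $T_1$ be $\lambda$-demicontractive and $T_2$ quasi-nonexpansive, with $I-T_1$ and $I-T_2$ demiclosed at the origin. If $\Gamma\ne\emptyset$, $\Gamma\cap M=\emptyset$ and (1.4) holds, then (1.3) converges strongly to the solution of (1.2).*

*Proof.* By (A), the solution $p$ is unique. Put $a_n=\|x_n-p\|^2$ and $r_n=\|x_n-T_1x_n\|^2+\|z_n-T_2z_n\|^2$. By (1.1) and (1.4), there is $c>0$ with $\|y_n-p\|^2\le a_n-cr_n$ for large $n$. Convexity, smoothness and the projection inequality give
$$g(x_{n+1})-g(p)\le\langle\nabla g(y_n),x_{n+1}-p\rangle+\frac L2\|x_{n+1}-y_n\|^2,$$
$$2\eta\alpha_n\langle\nabla g(y_n),x_{n+1}-p\rangle\le\|y_n-p\|^2-a_{n+1}-\|x_{n+1}-y_n\|^2.$$
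For large $n$ we have $\eta\alpha_nL\le1$, and so
$$a_{n+1}\le a_n-cr_n-2\eta\alpha_n\big(g(x_{n+1})-g(p)\big).\tag{3.4}$$
Thus either $a_{n+1}\le a_n$ or $x_{n+1}$ lies in a fixed sublevel set. The iterates are therefore bounded, and $x_{n+1}-y_n\to0$.

Fix $\varepsilon>0$. We claim that, for some $\delta>0$ and all large $n$,
$$a_{n+1}\le\max\{\varepsilon,\ a_n-\delta\alpha_n\}.$$
Otherwise (3.4) gives a subsequence along which $a_{n+1}>\varepsilon$, $r_n\to0$ and $\limsup g(x_{n+1})\le g(p)$. Along it, the differences between $x_n,z_n,y_n,x_{n+1}$ tend to zero. Demiclosedness puts their weak cluster points in $\Gamma$. Hence $x_{n+1}\rightharpoonup p$ and $g(x_{n+1})\to g(p)$ along the subsequence, contradicting (B).

Since $\sum\alpha_n=\infty$, the claim yields $\limsup a_n\le\varepsilon$. □

Next we treat the quadratic problem, for which [13] assumes strong positivity.

**Theorem 3.6.** *Let $K$ be the closed unit ball, $\dim H\ge3$, and $g(x)=\frac12\langle Ax,x\rangle$, where $A\ne0$ is bounded, self-adjoint and positive semidefinite. In either sense (i) or (ii) of Theorem 3.4, Problem (1.2) is solvable with weak convergence if and only if $A$ is injective. It is solvable with strong convergence if and only if $A\ge cI$ for some $c>0$.*

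*Proof.* Here $M=K\cap\ker A$. If $A$ is injective, $g$ is strictly convex and (A) holds. Otherwise $g$ is constant in a kernel direction through any interior point outside $M$, so (A) fails.

If $A\ge cI$, then $\sqrt{2g}$ is an equivalent Hilbert norm, and (B) holds. If $A$ is injective but has no such bound, there are unit vectors $h_n$ with $Ah_n\to0$. Injectivity forces $h_n\rightharpoonup0$. For $\|x\|=1/2$, the points $x+h_n/2$ violate (B). □

Our last application concerns choices made without an objective or an anchor. The *Chebyshev center* of a bounded $C\in\mathcal C$ is the minimizer of $x\mapsto\sup_{c\in C}\|x-c\|^2$. Projection onto $C$ shows that it belongs to $C$. A rule with $s(C)\in C$ *commutes with translations* if $s(C+h)=s(C)+h$ whenever both sets belong to $\mathcal C$.

**Theorem 3.7.** *Let $K$ be the closed unit ball.*

*(a) If $\dim H<\infty$, an inexact method converges to the Chebyshev center of $\Gamma$ for all admissible pairs. If $\dim H=\infty$, no randomized exact method does so for all proximal pairs, even weakly.*

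*(b) Let $\dim H=\infty$. Some rule commuting with translations is the weak limit of an inexact method for all admissible pairs. No such rule is the strong limit of a randomized exact method for all proximal pairs.*

*Proof.* Let $|\cdot|$ denote $\|\cdot\|$ in finite dimension and $\|\cdot\|_w$ in infinite dimension. Then $K$ is compact for $|\cdot|$. If $C_n\downarrow C$, the sets converge in the corresponding Hausdorff distance. The functions $\max_{c\in C_n}|x-c|^2$ therefore converge uniformly on $K$. They have a common modulus of strong convexity for $|\cdot|$, so their minimizers converge for $|\cdot|$. The Chebyshev center for $|\cdot|$ is thus continuous from above, and it commutes with translations. Theorem 3.1 proves both positive assertions.

Now let $\dim H=\infty$, and suppose that a method excluded in (a) exists. Apply Theorem 3.3(b) to $C=[0,e_1]$, whose center is $e_1/2$. Choose unit vectors $h_n\in\operatorname{span}\{e_{2n},e_{2n+1}\}$ for which $\operatorname{span}\{e_1,h_n\}\setminus\mathbb Re_1$ is $\nu$-null. This is possible because distinct lines $\mathbb Rh_n$ give disjoint sets. The triangles $\operatorname{conv}\{e_1,h_n,-h_n\}$ satisfy (3.3), but each has center $0$, a contradiction.

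For (b), apply Theorem 3.3(b) to $C=\{0\}$. Choose unit vectors $h_n$ in the same planes with $\nu(\mathbb Rh_n\setminus\{0\})=0$. Both $s([0,h_n])$ and $s([-h_n,0])$ must tend strongly to $0$. Their difference is $h_n$, a contradiction. □

We close with three remarks on the scope of the results.

(1) Fixed-point closedness cannot simply be omitted. Let $K=[0,1]^2$ and fix a deterministic exact method. Consider all runs in which each query $(x,y)$ is answered by $(x,r)$ with $r$ rational. They contain only countably many queries. Choose $t\in(0,1)$ different from all their second coordinates. For $y\ne t$, choose a rational $r(y)$ strictly between $y$ and $t$. Define $T(x,y)=(x,r(y))$ for $y\ne t$, and $T(x,t)=(a,t)$. Then $T$ is quasi-nonexpansive with the single fixed point $(a,t)$, but the run for $T_1=T_2=T$ does not depend on $a$. So no such method even finds a fixed point of every quasi-nonexpansive mapping.

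(2) The conclusion $\operatorname{dist}(v_n,S(\Gamma))\to0$ of [12] cannot be guaranteed in infinite dimension by any method, even for a nonzero linear $g$ on the unit ball. Indeed, (B) fails at $0$, and the proof of (i)⇒(B) then uses only sets on which $g$ has a unique minimizer. Take these sets as $\mathcal B$ in Theorem 3.3(b).

(3) Our criteria concern convergence and give no rates. For randomized exact methods, and for exact methods on unbounded domains, we have the necessary condition of Theorem 3.3(b), but no general characterization.
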